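# On Limited Communication Decentralized Estimation with Time-Varying Weights: Exact Periods and a Sharp Recovery Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limited communication scheme of Alexandru, Pequito, Jadbabaie and Pappas, each sensor of a noise-free observable linear plant broadcasts one scalar per step and must retrieve the states of the plant and of all sensors. We let the weights of this scheme vary in time. For every such plant, every graph and every period $p$, we give necessary and sufficient conditions for $p$-periodic weights to achieve observability at all sensors, including memoryless ones. If only the current state is sought, every strongly connected graph works for a suitable period. We also bound the recovery time. Suppose that the plant is nonsingular, the graph is strongly connected, and some continuous protocol with scalar broadcasts and unlimited memory gives a sensor the plant state by time $\tau$. Then the linear scheme, with one initial reset and generic weights afterwards, does so by time $2\tau-1$. This bound is attained for every $\tau\ge3$.

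## I. Introduction

A network of sensors may observe a plant jointly although no sensor does so alone. Distributed observers usually deal with this by exchanging vectors of state estimates [3]–[5]. Alexandru, Pequito, Jadbabaie and Pappas [1], [2] proposed a cheaper scheme, in which each sensor transmits its measurement plus a weighted sum of the scalars it has just received. The main theorem of [1] describes the admissible graphs for constant weights in terms of strong connectivity, linkings and cycles. That description depends only on the sparsity of the plant, and it is not sufficient when a given plant has repeated nonzero eigenvalues (Section VI).

Eigenvalue multiplicity is a known obstruction in time-invariant networks. Pajic et al. [6] gave sufficient conditions for stabilization that compare it with vertex connectivity. Park and Sahai [8] interpreted the fixed-mode test of [7] as a cut condition. It is also known that periodic gains can remove fixed modes [9], [10], but those results concern the existence of some periodic law. In network coding, generic linear codes attain cut bounds [11], and random coding with small buffers is optimal among protocols with the same buffers [12], [13]. For multicommodity flows over time, storage gives a speed-up of at most two [14], and this factor is asymptotically tight [15]. To our knowledge, earlier work determines neither the admissible periods of the scheme in [1] nor its worst-case delay relative to protocols with unlimited memory.

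The contributions of this paper are as follows:

- (*i*) We replace the main theorem of [1] by an exact criterion for every period. Constant weights are the case $p=1$.
- (*ii*) We show that strong connectivity suffices to reconstruct the current state. We identify the least period, and show that linear filters of higher order with unknown initial states cannot reduce it.
- (*iii*) For nonsingular plants on strongly connected graphs, we prove the recovery bound $2\tau-1$ and its sharpness for $\tau\ge3$. For a singular plant, the bound increases by the index of its zero eigenvalue.

## II. Problem Statement

Consider a plant and $m\ge2$ sensors,

$$x[k+1]=Ax[k],\qquad y_j[k]=c_j^\intercal x[k],\quad j\in\mathcal V=\{1,\dots,m\}, \tag{1}$$

with $x[k]\in\mathbb R^n$. Let $C$ have rows $c_j^\intercal$. Throughout, $(A,C)$ is a fixed observable pair.

The communication graph $\mathcal G$ on $\mathcal V$ has an arc $l\to j$ when $j$ hears $l$, and $\mathcal N_j^-$ denotes the in-neighbors of $j$. Self-loops are optional, and a sensor without one is *memoryless*. The sensors run

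$$z_j[k+1]=y_j[k]+\sum_{l\in\mathcal N_j^-}w_{jl}[k]\,z_l[k]. \tag{2}$$

The *readings* of sensor $i$ at time $k$ are $y_i[k]$ and $z_j[k]$ for $j\in\mathcal J_i$, where $\emptyset\ne\mathcal J_i\subseteq\mathcal N_i^-\cup\{i\}$. This includes both $\mathcal J_i=\mathcal N_i^-$ and the radio scenario $\mathcal J_i=\{i\}$ of [1]. With $\tilde x=(x,z)$, write the readings as $\tilde C_i\tilde x[k]$ and the dynamics as

$$\tilde x[k+1]=\tilde A(W[k])\,\tilde x[k],\qquad \tilde A(W)=\begin{bmatrix}A&0\\ C&W\end{bmatrix}.$$

The only change from [1] is that the weights may depend on $k$. The estimator at each sensor knows the model, the weights and the time, and may record its readings.

A trajectory on $k\ge k_0$, for any $k_0\ge0$, is *hidden from $i$* if all readings of $i$ vanish along it. The system is *observable at $i$* if every such trajectory is zero. It is *reconstructible at $i$* if every such trajectory is eventually zero. For $p$-periodic weights these are finite-time properties. By the Cayley–Hamilton theorem, the readings over $n+m$ periods then determine the state at the start or at the end of that window, respectively.

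*Problem 1:* Given $p$, characterize the graphs for which some $p$-periodic weights make the system observable, or reconstructible, at every sensor.

To assess speed, we compare (2) with a much larger class. In a *protocol*, $z[0]=0$, and at each time $k\ge1$ sensor $j$ broadcasts one real number $z_j[k]$. This number is an arbitrary continuous function of $y_j[0],\dots,y_j[k-1]$ and of all earlier broadcasts of the in-neighbors of $j$. Let $\tau_i$ be the least $\tau\ge1$ such that, under some protocol, the readings of $i$ up to time $\tau$ determine $x[\tau]$ for every $x[0]$. If $\mathcal G$ is strongly connected, storing and forwarding measurements shows that $\tau_i$ is finite.

*Problem 2:* Determine the worst-case recovery time of (2) in terms of $\tau_i$.

## III. Terminology and Previous Results

Paths are directed and simple, and may consist of one vertex. "Disjoint" means vertex-disjoint, and a self-loop counts as a cycle. "Almost all" refers to Lebesgue measure on the finitely many real weights involved. A nonzero polynomial, even with complex coefficients, is nonzero at almost all real points.

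For $S\subseteq\mathcal V$ and $\lambda\in\mathbb C$, define

$$g_\lambda(S)=\dim\{x\in\mathbb C^n: Ax=\lambda x,\ c_j^\intercal x=0\text{ for all }j\in S\}.$$

This number is nonincreasing in $S$, and $g_\lambda(\mathcal V)=0$ by observability. For $K\subseteq\mathcal V$, let $R_i(K)$ be the set of vertices of $\mathcal G-K$ that have a path to $\mathcal J_i$ in $\mathcal G-K$.

We recall the main statement of [1] for comparison only. It asserts that constant weights achieve observability at all sensors exactly when $\mathcal G$ is strongly connected and, for each $i$, some linking $\mathcal P_i$ leaves a remainder spanned by disjoint cycles [1, Theorem 4]. Here $\mathcal P_i$ consists of disjoint paths into $\mathcal J_i$. They start at sensors selected by a maximum matching, one for each unit of structural rank deficiency of $A$.

We use the following classical results.

**Theorem 1** (Menger, Perfect, Edmonds; see [16]).

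(*i*) Let $Z$ be a set of vertices of a finite digraph. The sets of initial vertices of families of disjoint paths ending in $Z$ are the independent sets of a matroid. The rank of $X$ in this matroid is the least size of a vertex set meeting every path from $X$ to $Z$.

(*ii*) For two matroids on $U$ with rank functions $\rho_1,\rho_2$, a largest common independent set has size $\min_{X\subseteq U}\big(\rho_1(X)+\rho_2(U\setminus X)\big)$. ⋄

We also need the periodic Popov–Belevitch–Hautus (PBH) test; see, e.g., [17]. Call a complex trajectory a *$\nu$-trajectory* if $\tilde x[k+p]=\nu\tilde x[k]$ for all $k\ge0$. Put

$$M_i(W)=\begin{bmatrix}\tilde A(W)\\ \tilde C_i\end{bmatrix}.$$

**Lemma 1.** Let the weights be $p$-periodic. The system is reconstructible at $i$ if and only if no nonzero $\nu$-trajectory with $\nu\neq0$ is hidden from $i$. It is observable at $i$ if and only if, in addition, every $M_i(W[k])$ is injective. This injectivity is necessary for observability also with nonperiodic weights. ⋄

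*Proof.* The initial states of hidden trajectories starting at time $0$ form a subspace that is invariant under the transition matrix over one period. Every hidden trajectory has a tail starting at a multiple of $p$. Hence reconstructibility means that the transition matrix is nilpotent on this subspace, which gives the first claim.

For any weights, a nonzero vector in $\ker M_i(W[k])$ starts a nonzero hidden trajectory at time $k$. Conversely, the last nonzero state of an eventually zero hidden trajectory lies in such a kernel. ∎

## IV. Limited Communication Analysis

Both problems will be reduced to one question about static networks. Lemma 2 answers it by cuts and by paths, and Lemma 3 allows us to consider only symmetric cuts. Lemmas 4 and 5 treat the modes created by the sensors and the zero mode.

A *network* consists of a finite digraph on a vertex set $U$, a set of terminals $Z\subseteq U$, a finite-dimensional real or complex space $E$, a linear form $a_u$ on $E$ for each $u\in U$, and a finite set $\mathcal L$ of further forms on $E$. Let $R(K)$ be the set of vertices with a path to $Z$ that avoids $K$. Define

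$$r(X)=\dim\operatorname{span}\big(\mathcal L\cup\{a_u:u\in X\}\big),\qquad f(K)=|K|+r(R(K)).$$

We will often use the fact that all terminals, and all in-neighbors of $R(K)$, lie in $K\cup R(K)$.

Arc weights $w_{uv}$, taken in the field of $E$, are *decoding* if the equations

$$\zeta_u=a_u(x)+\sum_{v\to u}w_{uv}\zeta_v\ \ (u\in U),\qquad \zeta_u=0\ \ (u\in Z),\qquad b(x)=0\ \ (b\in\mathcal L) \tag{3}$$

force $x=0$ and $\zeta=0$. The next lemma is a version of the generic rank principle used in network coding [11] and mixed matrix theory [18].

**Lemma 2.** The following are equivalent:

(*a*) $f(K)\ge\dim E$ for all $K\subseteq U$;

(*b*) there are disjoint paths ending in $Z$ whose set $X$ of initial vertices satisfies $r(X)=\dim E$;

(*c*) some weights are decoding.

If these hold, all weights outside the zero set of some nonzero polynomial are decoding. ⋄

*Proof.* (*a*)⇒(*b*). Apply Theorem 1(*ii*) to the matroid of the forms $a_u$ modulo $\operatorname{span}\mathcal L$ and to the matroid of Theorem 1(*i*). A largest common independent set has size $r(X)-r(\emptyset)+|K|$, for some $X$ and some $K$ meeting all paths from $U\setminus X$ to $Z$. Then $R(K)\subseteq X$, so this size is at least $f(K)-r(\emptyset)\ge\dim E-r(\emptyset)$.

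(*b*)⇒(*c*). Give weight $t$ to the arcs of the paths and weight zero to all other arcs. For each path $u_0,\dots,u_h$, equations (3) imply $\sum_{s=0}^h t^{-s}a_{u_s}(x)=0$. This form tends to $a_{u_0}$ as $t\to\infty$. For large $t$, these forms and $\mathcal L$ therefore span all forms on $E$, so $x=0$. The arcs of nonzero weight contain no cycle, so $\zeta=0$.

(*c*)⇒(*a*). Suppose $f(K)<\dim E$. The subspace $E_0$ on which $\mathcal L$ and the forms of $R(K)$ vanish has dimension greater than $|K|$. Let $Q=U\setminus(K\cup R(K))$, and seek a solution with $x\in E_0$ and $\zeta=0$ outside $Q$. The terminal equations, the equations from $\mathcal L$ and the equations at $R(K)$ hold automatically. There remain $|K|+|Q|$ homogeneous equations in $\dim E_0+|Q|$ unknowns. Thus a nonzero solution exists for all weights.

Finally, under (*c*), some maximal minor of (3) is a nonzero polynomial in the weights. ∎

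**Lemma 3.** Let $\sigma$ be an automorphism of the digraph such that $\sigma Z=Z$ and $r(\sigma X)=r(X)$ for all $X$. Then $f$ has a minimizer $K$ with $\sigma K=K$. ⋄

*Proof.* We use a standard uncrossing argument. Let $\Gamma(X)$ consist of $Z$, $X$ and the in-neighbors of $X$, and set

$$\varphi(X)=|\Gamma(X)|-|X|+r(X).$$

We have $\Gamma(X\cup Y)=\Gamma(X)\cup\Gamma(Y)$ and $\Gamma(X\cap Y)\subseteq\Gamma(X)\cap\Gamma(Y)$. Since $r$ is submodular, so is $\varphi$. Hence the union $X^*$ of all minimizers of $\varphi$ is a minimizer. It is $\sigma$-invariant because $\varphi$ is.

Let $K^*=\Gamma(X^*)\setminus X^*$, which is also invariant. Tracing backwards a path to $Z$ that avoids $K^*$ shows that $R(K^*)\subseteq X^*$. For any $K$ we have $\Gamma(R(K))\setminus R(K)\subseteq K$. Therefore

$$f(K^*)\le\varphi(X^*)\le\varphi(R(K))\le f(K).\qquad∎$$

The following fact is familiar from structural systems theory [19]. We include a proof.

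**Lemma 4.** Suppose every vertex of a finite digraph has a path to $Z$. For almost all weight matrices $W$ on this digraph, no complex eigenvector of $W$ with nonzero eigenvalue vanishes on $Z$. ⋄

*Proof.* It suffices to treat solutions of $W\zeta=\mu\zeta$, $\mu\ne0$, with a fixed nonempty support $S$ disjoint from $Z$. If such a solution exists, each vertex of $S$ has an in-neighbor in $S$. By hypothesis, so does some $u_0\notin S$. For each $u\in S\cup\{u_0\}$, select one arc from $S$ to $u$. Normalize one fixed entry of $\zeta$ to $1$.

Row $u$ of $W\zeta=\mu\zeta$ expresses the selected weight as a rational function of $\mu$, the $|S|-1$ free entries of $\zeta$, and the unselected weights. Its denominator is a nonzero entry of $\zeta$. If there are $e$ arcs, all $e$ weights are thus rational functions of

$$1+(|S|-1)+(e-|S|-1)=e-1$$

variables. These functions are algebraically dependent, so the weights lie in the zero set of a fixed nonzero polynomial. ∎

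**Lemma 5.** The matrix $M_i(W)$ is injective for some weights $W$ on $\mathcal G$, and then for almost all, if and only if the following holds:

**(P$_i$)** $\mathcal G$ is spanned by disjoint cycles and paths, every path ends in $\mathcal J_i$, and the set $S$ of initial vertices of the paths satisfies $g_0(S\cup\{i\})=0$. ⋄

*Proof.* Let the $d$ columns of $B$ form a basis of $\ker A\cap\ker c_i^\intercal$. Let $W'$ consist of the columns of $W$ indexed by $\mathcal V\setminus\mathcal J_i$. Then $M_i(W)$ is injective exactly when $[\,CB\ \ W'\,]$ has full column rank.

*(Necessity)* Expand a nonzero maximal minor along the first $d$ columns. This gives a set $S'$ of $d$ rows on which $CB$ is nonsingular, and a nonzero maximal minor of $W'$ on rows outside $S'$. A nonzero term of the latter minor gives an injection $\pi:\mathcal V\setminus\mathcal J_i\to\mathcal V\setminus S'$ such that each $l\to\pi(l)$ is an arc. These arcs partition $\mathcal V$ into cycles and paths ending in $\mathcal J_i$. Every vertex of $S'$ starts a path, and $g_0(S'\cup\{i\})=0$.

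*(Sufficiency)* Give weight one to the arcs of the cycles and paths, and zero to the others. Let $(x,z)\in\ker M_i(W)$. Then $Ax=0$ and $c_i^\intercal x=0$, and the rows $j\in S$ of $Cx+Wz=0$ give $c_j^\intercal x=0$. Hence $x=0$. Now $Wz=0$ forces $z_l=0$ whenever $l$ has a successor. All other vertices lie in $\mathcal J_i$, so $z=0$. Thus some maximal minor of $M_i(W)$ is a nonzero polynomial in $W$. ∎

## V. Main Results

The solution to Problem 1 uses three conditions.

**(S)** $\mathcal G$ is strongly connected.

**(P)** Condition (P$_i$) holds for every $i$.

**(C$_p$)** For all $i\in\mathcal V$, $K\subseteq\mathcal V$ and $\nu\in\mathbb C\setminus\{0\}$,

$$\sum_{\lambda:\ \lambda^p=\nu}g_\lambda\big(R_i(K)\cup\{i\}\big)\ \le\ p\,|K|. \tag{4}$$

The right side of (4) counts the scalars that $K$ transmits in one period. The left side counts the modes with multiplier $\nu$ that can reach sensor $i$ only through $K$.

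**Theorem 2.** Let $(A,C)$ be observable and $p\ge1$.

(*a*) Some $p$-periodic weights make the system observable at every sensor if and only if (S), (P) and (C$_p$) hold.

(*b*) Under (S), some $p$-periodic weights make the system reconstructible at every sensor if and only if (C$_p$) holds.

(*c*) Under (S), condition (C$_p$) holds for every $p\ge n$. Some weight sequence, periodic or not, makes the system observable at every sensor if and only if (S) and (P) hold.

In (*a*) and (*b*), if some $p$-periodic weights work, then almost all do. ⋄

*Proof.* Fix $i$ and $\nu\ne0$. We first describe the hidden $\nu$-trajectories by a network.

Take $U=\mathcal V\times\{1,\dots,p\}$, with an arc $(l,k-1)\to(j,k)$ for each $l\in\mathcal N_j^-$. Layer $0$ is identified with layer $p$. Put

$$Z=\mathcal J_i\times\{1,\dots,p\},\qquad E=\ker(A^p-\nu I)\subseteq\mathbb C^n,$$

$$a_{(j,k)}=c_j^\intercal A^{k-1},\qquad \mathcal L=\{c_i^\intercal A^k:0\le k<p\}.$$

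Give the arc $(l,k-1)\to(j,k)$ the weight $w_{jl}[k-1]$, multiplied by $\nu^{-1}$ when $k=1$. The substitutions $x=x[0]$, $\zeta_{(j,k)}=z_j[k]$ and $z[0]=\nu^{-1}z[p]$ identify the solutions of (3) with the $\nu$-trajectories hidden from $i$.

Let $\sigma$ shift the layers cyclically. It preserves the arcs and the terminals. Since $A$ is invertible on $E$, composition with $A$ is an invertible map on the forms on $E$. This map preserves $\operatorname{span}\mathcal L$ and sends $a_u$ to $a_{\sigma u}$ or to $\nu a_{\sigma u}$. Thus $r(\sigma X)=r(X)$. By Lemma 3, $f$ is minimized at a set $K\times\{1,\dots,p\}$ with $K\subseteq\mathcal V$.

Paths in the network project to walks in $\mathcal G$, and paths in $\mathcal G$ lift from any layer. Hence, for every $K\subseteq\mathcal V$,

$$R(K\times\{1,\dots,p\})=R_i(K)\times\{1,\dots,p\}.$$

The forms of this set and $\mathcal L$ vanish together exactly on

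$$E_K=\{x\in E: c_j^\intercal A^kx=0\text{ for all }k\ge0,\ j\in R_i(K)\cup\{i\}\}.$$

This subspace is $A$-invariant. The matrix $A$ is diagonalizable on it, because $s^p-\nu$ has simple roots. So $\dim E_K$ equals the left side of (4), and

$$f(K\times\{1,\dots,p\})=p|K|+\dim E-\dim E_K.$$

By Lemma 2, decoding weights exist for this pair $(i,\nu)$ if and only if (4) holds for all $K$.

*(Necessity)* If (4) fails, every choice of $p$-periodic weights admits a nonzero hidden $\nu$-trajectory. By Lemma 1, the system is then neither reconstructible nor observable at $i$.

For arbitrary weights, observability at every sensor implies (P), by Lemmas 1 and 5. It also implies (S). Indeed, if $j$ has no path to $i$, it has none to $\mathcal J_i$. The trajectory with $x[0]=0$ and $z[0]$ equal to the $j$th unit vector is then hidden from $i$.

*(Sufficiency)* Assume (S) and (C$_p$), and fix $i$. For each of the finitely many nonzero eigenvalues $\nu$ of $A^p$, Lemma 2 excludes nonzero hidden $\nu$-trajectories for almost all real weights. Here we use that rescaling some variables by $\nu^{-1}$ keeps a polynomial nonzero.

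For any other $\nu\ne0$, a hidden $\nu$-trajectory has $x=0$. Choose $\mu$ with $\mu^p=\nu$ and put $\zeta_{(j,k)}=\mu^{-k}z_j[k]$, which is $p$-periodic in $k$. Then $\zeta$ vanishes on $Z$, and

$$\mu\,\zeta_{(j,k)}=\sum_{l\in\mathcal N_j^-}w_{jl}[k-1]\,\zeta_{(l,k-1)}.$$

By (S), every vertex of $U$ has a path to $Z$. For almost all weights, Lemma 4 therefore gives $\zeta=0$ simultaneously for all $\mu\ne0$.

By Lemma 1, almost all weights give reconstructibility at $i$, and hence at all sensors. If (P) also holds, Lemma 5 makes every $M_i(W[k])$ injective for almost all weights. This proves (*a*) and (*b*).

For (*c*), assume (S). If $K=\emptyset$, then $R_i(K)=\mathcal V$ and the left side of (4) is zero. If $K\ne\emptyset$ and $p\ge n$, the left side is at most $n\le p|K|$. The remaining claim follows from (*a*) and from the necessity of (S) and (P) shown above. ∎

**Corollary 1.** Assume (S).

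(*i*) Suppose no ratio of distinct nonzero eigenvalues of $A$ is a root of unity. Then (C$_p$) holds exactly when

$$p\ \ge\ \max_{i,\ K\ne\emptyset,\ \lambda\ne0}\ \frac{g_\lambda(R_i(K)\cup\{i\})}{|K|}.$$

In particular, it holds if $p$ is at least the geometric multiplicity of every nonzero eigenvalue.

(*ii*) Suppose $\mathcal J_i=\{i\}$ for all $i$. Then (C$_p$) holds exactly when $\sum_{\lambda^p=\nu}g_\lambda(\{i\})\le p$ for all $i$ and $\nu\ne0$. This condition does not depend on the graph. ⋄

*Proof.* The case $K=\emptyset$ of (4) is automatic. In (*i*), each sum has at most one nonzero term. In (*ii*), the set $K=\{i\}$ has $R_i(K)=\emptyset$, and its inequality implies all the others by monotonicity of $g_\lambda$. ∎

**Remark 1.** Condition (P) is a numerical form of the linking and cycle condition of [1]. By Theorem 2(*c*), that type of condition is exact for time-varying weights, whereas constant weights also require (C$_1$). Testing (C$_p$) does not require listing the cuts. Given the eigenspaces of $A$, it takes at most $mn$ matroid intersections on $mp$ elements, and the least admissible period is found among $p\le n$. ⋄

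Additional linear memory does not produce new admissible periods.

**Proposition 1.** Replace (2) at each sensor $j$ by any strictly causal, $p$-periodic linear filter of finite order, with inputs $y_j$ and $(z_l)_{l\in\mathcal N_j^-}$, scalar output $z_j$, and unknown initial state. Keep the same readings. If (C$_p$) fails, some trajectory with $x[k]\ne0$ for all $k$ is hidden from some sensor. ⋄

*Proof.* Let $(i,K,\nu)$ violate (4), so that $\dim E_K>p|K|$. Hold the filters in $R_i(K)$ at zero, and let $\eta$ be the joint state of the others. Over one period, $\eta[p]=F\eta[0]+Bx[0]$, and the $p|K|$ broadcasts of $K$ are $H\eta[0]+Dx[0]$, for suitable matrices $F,B,H,D$.

The unobservable subspace of $(F,H)$ never affects these broadcasts. Passing to the quotient by it, we may assume that $(F,H)$ is observable. The system

$$(F-\nu I)\eta+Bx=0,\qquad H\eta+Dx=0,\qquad x\in E_K$$

has more unknowns than equations. By the PBH test, a nonzero solution has $x\ne0$.

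Starting from this $x$ and any representative of $\eta$, the sensors in $K$ broadcast zero forever. The filters in $R_i(K)$ then receive only zero inputs, so they do stay at zero. Thus the trajectory is hidden from $i$. Since $A^kx\neq0$ for all $k$, its real or its imaginary part is the required trajectory. ∎

We now solve Problem 2. Let $\ell\ge0$ be the least integer with $\operatorname{rank}A^\ell=\operatorname{rank}A^{\ell+1}$. Thus $\ell=0$ when $A$ is nonsingular.

**Theorem 3.** Let $(A,C)$ be observable and $\mathcal G$ strongly connected.

(*a*) Set $W[\ell]=0$. For almost all choices of the other weights, the readings of every sensor $i$ up to time $\ell+2\tau_i-1$ determine the augmented state at that time, whatever $x[0]$ and $z[0]$ are.

(*b*) Suppose $A$ is nonsingular and (P) holds. For almost all weights, the readings of every sensor $i$ up to time $2\tau_i+m-2$ determine both $x[0]$ and $z[0]$.

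(*c*) For every $\tau\ge3$, there is an instance with nonsingular $A$, memoryless sensors, and a sensor $o$ with $\tau_o=\tau$, in which no weights let $o$ determine the plant state before time $2\tau-1$. This holds even if $z[0]=0$ is known. ⋄

*Proof.* (*a*) Fix $i$ and write $\tau=\tau_i$. Let $E$ be the range of $A^\ell$, on which $A$ is invertible. All forms are restricted to $E$.

*Step 1: an optimal protocol yields disjoint paths.* Define a network with two kinds of vertices:

- measurement vertices $[j,k]$, for $0\le k<\tau$, carrying the forms $c_j^\intercal A^k$;
- message vertices $(j,k)$, for $1\le k\le\tau$, carrying the zero form.

Whenever $k<k'$, include the arc $[j,k]\to(j,k')$ and the arcs $(l,k)\to(j,k')$ for $l\in\mathcal N_j^-$. The terminals are the message vertices of the sensors in $\mathcal J_i$, and $\mathcal L=\{c_i^\intercal A^k:0\le k\le\tau\}$. An optimal protocol assigns to each vertex a value, $y_j[k]$ or $z_j[k]$, which is continuous in $x[0]$.

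Fix a vertex set $K$. Restrict $x[0]$ to the subspace $E_0\subseteq E$ on which $\mathcal L$ and the forms of $R(K)$ vanish. By induction on time, the values on $K$ determine those on $R(K)$, and hence all readings of $i$. They therefore determine $x[\tau]$, and so $x[0]$. This gives a continuous injection $E_0\to\mathbb R^{|K|}$. Brouwer's invariance of domain implies $\dim E_0\le|K|$, that is, $f(K)\ge\dim E$.

Lemma 2 now gives disjoint paths $P_1,\dots,P_q$ to the terminals whose initial forms, together with $\mathcal L$, span all forms on $E$. Discard the paths that start at message vertices, since their initial forms are zero.

*Step 2: remove the waiting times.* Define a second network on $\mathcal V\times\{1,\dots,2\tau-1\}$. Its arcs are $(l,k-1)\to(j,k)$ for $l\in\mathcal N_j^-$, and the vertex $(j,k)$ carries the form $c_j^\intercal A^{k-1}$. Its terminals are the vertices with $j\in\mathcal J_i$, and its further forms are

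$$\mathcal L'=\{c_i^\intercal A^k:0\le k\le2\tau-1\}.$$

Since $W[\ell]=0$ and $x[\ell]\in E$, equations (3) for this network describe (2) with zero readings, where $x=x[\ell]$ and $\zeta_{(j,k)}=z_j[\ell+k]$.

Each path $P_s$ has the form

$$[j_0,k],\ (j_0,k_0),\ \dots,\ (j_h,k_h),\qquad k<k_0<\dots<k_h\le\tau.$$

In particular, $k+1+h\le\tau$. For $0\le t<\tau$, the sequence

$$P_s^t:\quad (j_0,k+1+t),\ (j_1,k+2+t),\ \dots,\ (j_h,k+1+h+t)$$

is therefore a path to a terminal of the second network. Its initial form is that of $P_s$ composed with $A^t$. Also, $\mathcal L'$ contains the forms of $\mathcal L$ composed with $A^t$. Since $A$ is invertible on $E$, for each $t$ the initial forms of $P_1^t,\dots,P_q^t$ and $\mathcal L'$ span all forms on $E$. These shifted paths need not be disjoint.

*Step 3: average over the shifts.* The disjoint paths $P_s$ contain in total at most $\tau$ message vertices of any one sensor $j$. Each of these is moved to a given vertex $(j,k)$ for at most one value of $t$. Thus a vertex set $K$ of the second network meets $P_s^t$ for at most $\tau|K|$ pairs $(s,t)$.

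For some $t$, it follows that at most $|K|$ of the paths $P_s^t$ meet $K$. The others start in $R(K)$, so

$$r(R(K))\ge\dim E-|K|.$$

This holds for every $K$. By Lemma 2, almost all weights on the second network are decoding. By linearity, the readings then determine $x[\ell]$ and the sensor states after time $\ell$. Intersecting these sets of weights over all $i$ proves (*a*).

(*b*) Fix $i$. By Lemmas 4 and 5 and the PBH test, there is a constant $W$ for which $z[k+1]=Wz[k]$ is observable from the entries in $\mathcal J_i$. Those entries at times $0,\dots,m-1$ determine $z[0]$. Apply Lemma 2, (*c*)⇒(*b*), to the time layers $0,\dots,m-1$, with the forms $z_j[0]$ on layer $0$, zero forms elsewhere, and no further forms. We obtain disjoint paths within these layers that join all of layer $0$ to terminals.

Lemma 2 also provides disjoint paths in the second network of part (*a*) whose initial forms and $\mathcal L'$ span all forms in $x[0]$. Delay these paths by $m-1$ steps. They then lie in layers $m,\dots,2\tau+m-2$, and their initial forms are composed with the invertible matrix $A^{m-1}$.

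Now consider the network on layers $0,\dots,2\tau+m-2$ with unknown $(x[0],z[0])$. Its forms are $z_j[0]$ on layer $0$ and $c_j^\intercal A^{k-1}x[0]$ on layer $k\ge1$. Its further forms are $y_i[0],\dots,y_i[2\tau+m-2]$. This network describes (2) without a reset. The two families of paths are disjoint and together satisfy Lemma 2(*b*). Hence almost all weights are decoding, and we again intersect over $i$.

(*c*) Let the plant consist of $2\tau$ cyclic shift registers of length $2\tau-1$. Its trajectories are the $(2\tau-1)$-periodic sequences $\xi[k]\in\mathbb R^{2\tau}$. The sensors are as follows.

- Each *level* $t=-1,0,\dots,\tau-2$ has $2\tau$ sensors, the $s$th of which measures $\xi_s[k-t]$ at time $k$.
- Level $\tau-1$ has two sensors with zero measurement.
- One further sensor $o$ has zero measurement.

The plant is nonsingular, and it is observable from level $-1$ alone.

Call three sensors of level $1$, and two sensors of each level $2,\dots,\tau-1$, *hubs*. There are $2\tau-1$ hubs. The other sensors of levels $0,\dots,\tau-2$ are *leaves*. Assign each leaf to a hub of the next level, with at most $\tau-1$ leaves per hub. This is possible because level $0$ has $2\tau\le3(\tau-1)$ leaves and every other level has at most $2(\tau-1)$.

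Each hub hears its leaves. Sensor $o$ hears the hubs and level $-1$, and every other sensor hears $o$. There are no other arcs, and $\mathcal J_j=\mathcal N_j^-$ for all $j$. The graph is strongly connected.

Consider the following protocol. Level $-1$ broadcasts $\xi[1],\dots,\xi[\tau]$ at times $1,\dots,\tau$. Each leaf and each hub broadcasts its measurement from time $0$ at time $1$. Each hub then forwards the values of its leaves at times $2,\dots,\tau$. Sensor $o$ learns $\xi[2-\tau],\dots,\xi[\tau]$, which is a full period. Thus $\tau_o\le\tau$.

Next, fix any weights in (2) and let $z[0]=0$. Take $\xi[k]=v$ when $2\tau-1$ divides $k$, and $\xi[k]=0$ otherwise. Consider times up to $2\tau-2$. As long as $z_o$ is zero, the states at level $-1$ vanish, and a state at level $t\ge0$ can be nonzero only at time $t+1$. Each hub therefore broadcasts at most one nonzero value, which is a linear form in $v$.

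There are $2\tau-1$ such forms on $\mathbb R^{2\tau}$, so some $v\ne0$ annihilates all of them. For this $v$, induction on time shows that $z_o$ stays zero and that $o$ reads only zeros through time $2\tau-2$. The plant state is nonzero at all times, so it is not determined before time $2\tau-1$. Finally, part (*a*) gives $2\tau_o-1\ge2\tau-1$, and hence $\tau_o=\tau$. ∎

**Remark 2.** The optimal protocol may differ from sensor to sensor, whereas one weight sequence in Theorem 3 serves all sensors. Steps 2 and 3 adapt the averaging argument of Fleischer and Skutella [14]. In our setting a measurement cannot wait even at its source. A delayed path carries a different measurement, and invertibility of $A$ on $E$ is what makes this substitution harmless. ⋄

## VI. Illustrative Example

Let $A=C=I_m$ with $m\ge3$. Take memoryless sensors and $\mathcal J_i=\mathcal N_i^-$. The only eigenvalue is $1$, and $g_1(S)=m-|S|$.

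The directed ring is strongly connected and is a spanning cycle. Since $A$ has full structural rank, the ring satisfies the conditions of [1, Theorem 4] with empty linkings. However, $K=\mathcal N_i^-$ has one element and $R_i(K)=\emptyset$, so (4) requires $p\ge m-1$. No constant weights achieve observability for this plant.

Theorem 2 also gives the exact trade-off between links and period. The least number of links that allows observability at every sensor with period $p$ is

$$m\left\lceil\frac{m-1}{p}\right\rceil.$$

For the lower bound, taking $K=\mathcal N_i^-$ in (4) gives $m-1\le p\,|\mathcal N_i^-|$ for each $i$.

For the upper bound, let $i$ hear the sensors $i-1-sp$ modulo $m$, for $0\le s<\lceil(m-1)/p\rceil$. This graph contains the ring, so (S) and (P) hold. The sensors other than $i$ split into ring segments of at most $p$ vertices, each ending in $\mathcal J_i$. A set $K$ meets at most $|K|$ segments, and all other segments lie in $R_i(K)$. Hence $g_1(R_i(K)\cup\{i\})\le p|K|$, which is (C$_p$).

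Constant weights thus need all $m(m-1)$ links, while period $m-1$ needs only $m$.

## VII. Conclusions

For any observable plant, we have determined the graphs and periods for which the limited communication scheme is observable at every sensor. On a strongly connected graph, some period of at most $n$ always permits reconstruction of the current state. For nonsingular plants on such graphs, unlimited memory and continuous nonlinear processing shorten the recovery time by a factor of less than two, and the bound $2\tau-1$ is exact for $\tau\ge3$.

These results assume exact real-valued messages and a common clock. It remains open how to choose well-conditioned weights in the presence of noise, and how fast recovery can be when the period is held at its least admissible value.
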